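\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{openproblem}{Open problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\JB}{\mathrm{JB}}

\title{The exact law of the Jarque--Bera statistic in regression:\\
exponential lower bounds for almost every design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For very small Gaussian samples, the laws of skewness,
kurtosis and the Jarque--Bera statistic are governed by algebraic
functions and elliptic integrals. We show that one generic regressor
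destroys this structure, and we measure the loss. Consider a Gaussian
regression with an intercept, at least one further regressor and
$d\ge3$ residual degrees of freedom. The following hold for almost
every design. First, the shortest linear recurrence with polynomial
coefficients for the moments of the statistic has order exactly
$(5\cdot3^d-2^{d+3}+3)/2$. Second, the least order of a linear
differential equation with polynomial coefficients that holds for the
density throughout its support lies between an explicit integer
$R_d\asymp3^d$ and $R_d+\lfloor(d-3)/6\rfloor$. Third, near the upper
end of its support, and everywhere on it if $d\le8$, the density can be
built from algebraic operations, antiderivatives and solutions of
linear equations of order at most $\rho$ if and only if $\rho\ge R_d$.
For simple regression on ten observations, $R_d=22\,561$. For $d=4$,
the elliptic integral in the one-sample joint density of skewness and
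kurtosis gives way, near the upper boundary of the support, to a period
of genus $49$ that cannot be reduced to equations of order below $98$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a linear model with independent $N(0,\sigma^2)$ errors. By a
\emph{design} we mean a real $n\times(n-d)$ matrix $X$ of full column
rank whose first column is $\mathbf 1$. Unless otherwise stated,
\[
d\ge3,\qquad n-d\ge2,
\]
and ``almost every'' refers to Lebesgue measure on the remaining
columns. Let $U$ be the least squares residual vector scaled to unit
length, and put $p_j(u)=\sum_iu_i^j$. Residual skewness and kurtosis
are $S=\sqrt n\,p_3(U)$ and $K=np_4(U)$, and the statistic of
\citet{JB1987} is
\[
\JB=\frac n6\Bigl\{S^2+\tfrac14(K-3)^2\Bigr\}.
\]
Its null density $f$ depends on $X$ alone.

For $X=\mathbf 1$, where $d=n-1$, \citet{Lawford2026} writes the joint
density of $(S,K)$ as an integral of a discriminant. It is algebraic
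for $d=3$ and a complete elliptic integral for $d=4$. He asks for the
order of a differential equation for $f$, and proposes to find the
equation by guessing a recurrence from exact moments. He also asks for
which regression designs a tractable period representation survives. We
show that, if tractability is measured by the order of such equations,
these designs form a null set.

The answer involves three integers:
\begin{equation}\label{eq:NR}
N_d=\frac{5\cdot3^d-2^{d+3}+3}{2},\qquad
R_d=\begin{cases}
3^{d+1}-\frac13(2^{d+4}-5),&d\text{ odd},\\[3pt]
\frac14(5\cdot3^{d+1}+21)-2^{d+3},&d\text{ even},
\end{cases}
\end{equation}
and $m=\lfloor(d-3)/6\rfloor$. For almost every design, the least order
of an equation valid throughout the support lies in $[R_d,R_d+m]$
(Theorem~\ref{thm:ode}). Special functions of order below $R_d$ cannot
express the upper tail of $f$, however they are nested
(Theorem~\ref{thm:closed}). The shortest moment recurrence has order
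$N_d$, and no design needs a longer one (Theorem~\ref{thm:rec}). The
elliptic formula for $d=4$ fails in a similarly strong sense
(Theorem~\ref{thm:joint}). Table~\ref{tab:orders} gives numerical
values.

The proofs continue $f$ to complex arguments. A generic regressor
separates the complex stationary values of $\JB$, which in the
one-sample problem coincide in large permutation orbits
(Section~\ref{sec:design}). We count these values and compute the
relevant homology of a complex level set (Section~\ref{sec:level}).
Continuation around the stationary values then generates a Zariski
dense subgroup of a symplectic or orthogonal group
(Section~\ref{sec:mono}), and the bounds follow
(Section~\ref{sec:bounds}).

Closed forms in the one-sample problem begin with \citet{Fisher1930}
and \citet{McKay1933}; \citet{Lawford2026} reviews the later work.
\citet{Mulholland1970} related singularities of sampling densities to
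stationary points. In regression, \citet{Dufour1998} showed that
one-sample critical values can distort size, and restored exactness by
Monte Carlo tests. Differential equations are used to evaluate such
integrals in the holonomic gradient method \citep{Nakayama2011} and in
the computation of semialgebraic volumes \citep{Lairez2019}.
\citet{Bostan2013} give general exponential upper bounds for their
order. The link between recurrences and Euler characteristics is due to
\citet{LoeserSabbah1991}; see also \citet{Bitoun2019}. Our monodromy
argument follows the pattern of Lefschetz pencils
\citep{Lamotke1981,Deligne1980}, whose groups are known for universal
families of complete intersections \citep{Beauville1986}.
\citet{Vassiliev2002} uses monodromy to exclude algebraic formulae for
volumes, and \citet{Singer1985} developed the Galois theory of solving
an equation by equations of lower order.

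Results for universal families do not settle the present question. Here
the polynomial is fixed, it factors over $\C$, and it is degenerate at
infinity. In simple regression the only freedom is the choice of one
hyperplane. Our contribution is to show that this freedom already
forces full monodromy, and to obtain the exact orders \eqref{eq:NR}. We
know of no earlier lower bound of this kind for the statistic.

\section{Residual spheres and regular designs}\label{sec:design}

Put $V=\{u\in\C^n:X'u=0\}$ and $Q=\{u\in V:p_2(u)=1\}$. The residual
direction $U$ is uniform on the sphere $\Omega=Q\cap\R^n$ of dimension
$d-1$, and $Q$ is homotopy equivalent to $\Omega$. We have $\JB=F(U)$,
where
\[
F=A^2+B^2,\qquad A=\frac n{\sqrt6}\,p_3,\qquad
B=\Bigl(\frac n{24}\Bigr)^{1/2}(np_4-3).
\]
The antipodal map $\iota(u)=-u$ acts freely on $Q$ and preserves $F$.
Call a complex subspace $V$ of $H=\{p_1=0\}$, or a design giving rise
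to it, \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] Each of the systems $(p_2)$, $(p_2,p_4)$, $(p_2,p_3,p_4)$
has independent differentials on $V$ at its non-zero common zeros.
\item[(R2)] Each of the systems $(A+iB)$, $(A-iB)$, $(A,B)$ has
independent differentials on $Q$ at its common zeros.
\item[(R3)] The stationary points of $F$ on $Q$ with $F\ne0$ are
nondegenerate, and two of them have the same value only if they are
equal or antipodal.
\end{enumerate}
We start from $H$ and impose one regressor at a time.

\begin{lemma}\label{lem:three}
The points of $H$ at which $dp_2,dp_3,dp_4$ are dependent on $H$ lie in
finitely many planes. On each plane $p_2$ is nondegenerate, and $p_3$,
$A\pm iB$ and $F$ are non-constant on its conic $p_2=1$.
\end{lemma}

\begin{proof}
A linear relation among $dp_1,\dots,dp_4$ at $u$ says that all $u_i$
are roots of one non-zero polynomial of degree at most three. So $u$ is
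constant on the blocks of some partition of the indices into three
non-empty sets. Each partition defines a plane in $H$ on whose real
points $p_2$ is positive definite. Its conic is parametrised by
$\zeta\in\C^*$, with $\iota$ acting as $\zeta\mapsto-\zeta$.

Merging the two largest blocks gives a real two-valued vector with
unequal multiplicities, at which $p_3\ne0$. Thus $A$ is odd and not
identically zero on the conic, while $B$ is even. Hence $A$ and
$A\pm iB$ are non-constant and $F\not\equiv0$. If $F=(A+iB)(A-iB)$ were
constant, the Laurent polynomial $A+iB$ would be a monomial in $\zeta$,
necessarily an odd one. Then $B\equiv0$ and $A^2$ would be constant, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:slice}
Let $V'\subset\C^n$ be a subspace, $M$ a smooth locally closed
subvariety of $V'\cap\{p_2=1\}$, and $G$ a polynomial with finitely
many stationary points on $M$. For a general hyperplane $V\subset V'$
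through the origin, $M\cap V$ is smooth, the stationary points of $G$
on it are nondegenerate, and two of them have the same value only if
they are equal or antipodal.
\end{lemma}

\begin{proof}
Linear forms have no common zero on $M$. By Bertini's theorem a general
$V=\ker\xi$ is transversal to $M$. It also misses the stationary points
of $G$, which we delete from $M$. Consider
\[
\mathcal I=\{(u,\eta)\in M\times V'^*:\ \eta(u)=0,\
\eta|_{T_uM}=dG_u\}.
\]
Since $p_2(u)=1$, we have $u\notin T_uM$. So the linear conditions on
$\eta$ are independent, and $\mathcal I$ is smooth of dimension
$\dim V'-1$. The fibre over $[\xi]$ of the map
$\mathcal I\to\PP(V'^*)$ is the solution set of the Lagrange system
\[
\xi(u)=0,\qquad dG_u=\lambda\,\xi|_{T_uM},
\]
in which necessarily $\lambda\ne0$. A general $[\xi]$ is a regular
value of this map between varieties of equal dimension. The Jacobian of
the Lagrange system, which is the bordered Hessian, is then invertible.
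This proves nondegeneracy.

Over a Zariski open set of $\xi$ the solutions form finitely many local
holomorphic branches $(u(\xi),\lambda(\xi))$. Differentiating
$\xi(u(\xi))=0$ shows that the derivative of $G(u(\xi))$ in the
direction $\dot\xi$ is $-\lambda\dot\xi(u)$. If two branches have
identically equal values, then $\lambda u=\tilde\lambda\tilde u$, and
$p_2=1$ gives $\tilde u=\pm u$. All other coincidences are confined to
a proper algebraic subset.
\end{proof}

\begin{proposition}\label{prop:regular}
The designs that are not regular lie in the zero set of a non-zero
polynomial. In particular, almost every design is regular.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:three}, on $H$ condition (R1) fails on at most
finitely many lines, (R2) fails at finitely many points at most, and
$F$ has finitely many stationary points with $F\ne0$. Let $V'$ be any
subspace with these three finiteness properties. A general hyperplane
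of $V'$ avoids the exceptional lines and points, so it satisfies (R1)
and (R2) by Bertini's theorem. It satisfies (R3) by
Lemma~\ref{lem:slice} with $M=V'\cap\{p_2=1,\ F\ne0\}$. A regular
subspace again has the finiteness properties. By induction, regular
subspaces are Zariski dense among the $d$-dimensional subspaces of $H$.
They form a constructible set, which therefore contains a dense open
set. Pull this set back under $X\mapsto V$.
\end{proof}

In Sections~\ref{sec:level} and~\ref{sec:mono} the design is fixed and
regular.

\section{The complex level sets of $\JB$}\label{sec:level}

Let $\bar Q=\{p_2(u)=z^2\}\subset\PP(V\oplus\C)$, and define
\[
Q_\infty=\bar Q\cap\{z=0\},\qquad Z_1=Q_\infty\cap\{p_4=0\},\qquad
Z_2=Z_1\cap\{p_3=0\}.
\]
By (R1) these are smooth complete intersections of dimensions $r$,
$r-1$ and $r-2$, where $r=d-2$; the last is empty if $d=3$. Homology
and cohomology have complex coefficients.

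We shall need a deformation of $F$. Let $\Theta$ be the vector space of
pairs $\theta=(\ell,q)$ of a linear and a quadratic form on $V$. Put
$A_\theta=A+\ell$, $B_\theta=B+q$ and
$F_\theta=A_\theta^2+B_\theta^2$. Each $F_\theta$ is even.

\begin{lemma}\label{lem:infinity}
Some neighbourhood of $Q_\infty\times\Theta$ in $\bar Q\times\Theta$
contains no pair $(u,\theta)$ with $u\in Q$ stationary for $F_\theta$
and $F_\theta(u)\ne0$. Over $\C^*\times\Theta$, the map
$(u,\theta)\mapsto(F_\theta(u),\theta)$ on $Q\times\Theta$ is a locally
trivial fibration away from its critical values. Near a non-zero
stationary value, $F$ is a trivial fibration outside small balls about
the stationary points.
\end{lemma}

\begin{proof}
Put $a=z^3A_\theta(u/z)$ and $b=z^4B_\theta(u/z)$. At $z=0$ these are
non-zero multiples of $p_3$ and $p_4$. In an affine chart,
$F_\theta=(a^2z^2+b^2)/z^8$. By (R1) there are local coordinates on
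$\bar Q$, holomorphic in $\theta$, in which $Q_\infty=\{z=0\}$ and
$F_\theta$ equals
\[
z^{-8},\qquad (z^2+b^2)z^{-8},\qquad (a^2z^2+b^2)z^{-8}
\]
near points of $Q_\infty\setminus Z_1$, $Z_1\setminus Z_2$ and $Z_2$
respectively. In the first case absorb a unit into $z$. In the second
replace $(z,b)$ by $(za^{-1/3},ba^{-4/3})$. In the third, $z,a,b$ are
already part of a coordinate system.

The vector field $\xi=-z\partial_z/8$ in the first case, and
$\xi=-(z\partial_z+b\partial_b)/6$ in the others, satisfies
$\xi F_\theta=F_\theta$. This proves the first assertion. The normal
forms do not involve $\theta$. Hence, with $x$ denoting the value of
$F_\theta$, the real coordinate fields of $(\log x,\theta)$ have smooth
local lifts tangent to $Q_\infty\times\Theta$. Patch these with lifts
at finite non-stationary points by a partition of unity. The resulting
trajectories cannot reach infinity in finite time, and Ehresmann's
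argument gives the other assertions.
\end{proof}

Now take $\theta=0$ and write $Y_x=Q\cap\{F=x\}$. In the weighted
projective space where $u,z$ have weight one and $y$ has weight three,
define
\[
W=\{(u:z:y):\ (u,z)\ne0,\ p_2=z^2,\ b=yz\},\qquad
\bar Y_x=W\cap\{a^2+y^2=xz^6\}.
\]
The part $z\ne0$ of $W$ is $Q$, and there
\begin{equation}\label{eq:FW}
F=(a^2+y^2)/z^6 .
\end{equation}
By (R1), $W$ is smooth. The functions $z,y$ are part of a local
coordinate system along $z=0$, and so are $z,y,a$ where also $a=0$. The
variety $\bar Y_x$ is projective, since the omitted point $(0:0:1)$
does not satisfy its equation. Its boundary
\[
D=\bar Y_x\setminus Y_x=\{z=0,\ y=\pm ia\}
\]
consists of two copies of $Z_1$ meeting along $Z_2$. The involution
$\iota(u:z:y)=(-u:z:y)$ exchanges the copies, and its fixed locus in
$\bar Y_x$ is $Z_2$. We write $Y$ and $\bar Y$ when $x$ is a non-zero
regular value of $F$.

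By (R1) and (R2), the subsets $\{A\pm iB=0\}$ and $\{A=B=0\}$ of $Q$
are smooth complete intersections of degrees $(2,4)$ and $(2,3,4)$,
transversal to infinity. Their Euler characteristics
(Appendix~\ref{app:euler}) are
\begin{equation}\label{eq:chi}
\chi_1=1-2(-1)^d+(-3)^d,\qquad
\chi_2=1-6(-1)^d+8(-2)^d-3(-3)^d,
\end{equation}
and they satisfy
\begin{equation}\label{eq:cover}
\chi_1=4\{\chi(Q_\infty)-\chi(Z_1)\},\qquad
\chi_2=3\{\chi(Z_1)-\chi(Z_2)\}.
\end{equation}

\begin{proposition}\label{prop:N}
$F$ has exactly $N_d$ non-zero stationary values on $Q$.
\end{proposition}

\begin{proof}
Suppose there are $N$. By (R3) and Lemma~\ref{lem:infinity}, each
corresponding fibre has Euler characteristic $\chi(Y)+2(-1)^{d-1}$.
Since $\chi(\C^*)=0$,
\[
2N(-1)^{d-1}=\chi(Q)-\chi(Y_0)=1-(-1)^d-(2\chi_1-\chi_2).
\]
Substituting \eqref{eq:chi} gives $N=N_d$.
\end{proof}

\begin{remark}\label{rem:one}
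For $X=\mathbf 1$, Lemma~\ref{lem:three} leaves only $O(n^2)$ non-zero
stationary values, because there are $O(n^2)$ conics up to permutation
and $F$ has degree eight. As a check on the count, $2N_3=74$. For
$X=\mathbf 1$ and $d=3$, \citet{Lawford2026} finds $50$ real stationary
points, and the negative root for $x^2$ of his saddle equation
$12x^4+7x^2-2=0$ supplies $24$ non-real ones.
\end{remark}

\begin{lemma}\label{lem:zero}
$\chi(Y)=2(\chi_1-\chi_2)$, and the monodromy $T_0$ around $x=0$ is
unipotent on $H_*(Y)$.
\end{lemma}

\begin{proof}
Use nearby cycles for the proper family $\bar Y_x$, with coefficients
in the derived direct image of the constant sheaf on $\{z\ne0\}$
\citep[Section~4.2]{Dimca2004}. This gives a monodromy-equivariant
spectral sequence $H^i(\bar Y_0,\Psi^j)\Rightarrow H^{i+j}(Y)$. The
sheaf $\Psi^j$ is constructible, and its stalk at a point is the $j$th
cohomology of the part of $Y_x$ in a small ball about that point, for
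$0<|x|\ll1$. In local coordinates this part is
\[
\begin{array}{ll}
v=x&\text{on }Y_0\setminus\{A=B=0\},\\
vw=x&\text{on }\{A=B=0\},\\
v=xz^6,\ z\ne0&\text{on }D\setminus Z_2,\\
vw=xz^6,\ z\ne0\quad&\text{on }Z_2 .
\end{array}
\]
Here $v=a^2+y^2$ in the third line and $v,w=y\pm ia$ in the fourth. In
every case the local monodromy is obtained by turning $v$ once round,
and so is the identity. Thus monodromy acts trivially on each $\Psi^j$
and unipotently on $H^*(Y)$.

The first local fibre is contractible. The other three carry free
circle actions and have Euler characteristic zero. Hence
$\chi(Y)=\chi(Y_0\setminus\{A=B=0\})=2(\chi_1-\chi_2)$.
\end{proof}

Put $\epsilon=(-1)^d$, and let a superscript $\epsilon$ denote the
eigenspace of $\iota$ with that eigenvalue. Identify $H_r(Y)$ with
$H^r_c(Y)$ by Poincar\'e duality, and define
\[
\mathcal E=\text{image of }\ H_r(Y)^\epsilon\longrightarrow
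H^r(\bar Y).
\]

\begin{proposition}\label{prop:R}
$\mathcal E$ is the quotient of $H_r(Y)^\epsilon$ by the radical of the
intersection form, and $\dim\mathcal E=R_d$.
\end{proposition}

\begin{proof}
\emph{Cohomology of $\bar Y$.} The variety $\bar Y$ is smooth off
$Z_2$. Along $Z_2$ it is locally the product of a polydisc and the
quotient singularity $vw=z^6$. It therefore satisfies Poincar\'e
duality over $\C$. Writing $y$ as a cube exhibits $\bar Y$ as the
quotient of an ordinary projective complete intersection by a group of
order three. The Lefschetz theorem holds below the middle degree for
singular complete intersections. Together with duality, it shows that
the cohomology of $\bar Y$ outside degree $r$ is spanned by powers of
the hyperplane class $h$. These are fixed by $\iota$.

\emph{The form.} By the exact sequence of the pair $(\bar Y,D)$,
$\mathcal E$ is the kernel of
$H^r(\bar Y)^\epsilon\to H^r(D)^\epsilon$. Consider the Mayer--Vietoris
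sequence
\[
H^{r-1}(Z_1)^{\oplus2}\to H^{r-1}(Z_2)\to H^r(D)\to
H^r(Z_1)^{\oplus2}.
\]
Neither $H^{r-1}(Z_2)$ nor $H^r(Z_1)$ is in the middle degree, so each
is zero or spanned by a power of $h$. In particular the first arrow is
onto and the last is injective.

If $d$ is odd, then $H^r(D)=0$ and $\mathcal E=H^r(\bar Y)^\epsilon$.
If $d$ is even, then $H^r(D)^\epsilon$ is the line spanned by
$h^{r/2}$, so $\mathcal E$ is a hyperplane in $H^r(\bar Y)^\epsilon$.
It is orthogonal to $h^{r/2}$, because $h$ restricts to zero on $Y$,
and $h^r\ne0$. In both cases the cup product is nondegenerate on
$\mathcal E$. It pulls back to the intersection form, which proves the
first assertion.

\emph{The dimension.} The Lefschetz number of $\iota$ on $\bar Y$ is
$\chi(Z_2)$, and $\chi(\bar Y)=\chi(Y)+2\chi(Z_1)-\chi(Z_2)$. By
Lemma~\ref{lem:zero},
\[
\sum_j(-1)^j\dim H^j(\bar Y)^\epsilon
=\chi_1-\chi_2+\chi(Z_1)-\tfrac12(1-\epsilon)\chi(Z_2).
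\]
For odd $d$ the left side is $-\dim\mathcal E$, and \eqref{eq:cover}
gives $\dim\mathcal E=\frac23\chi_2-\chi_1$. For even $d$ it is
$\dim\mathcal E+d-1$, and $\chi(Q_\infty)=d$, so
$\dim\mathcal E=1+\frac34\chi_1-\chi_2$. By \eqref{eq:chi}, these are
the two values in \eqref{eq:NR}.
\end{proof}

\section{The monodromy group}\label{sec:mono}

Let $c_1,\dots,c_{N_d}$ be the non-zero stationary values of $F$. The
fundamental group of $\C^*\setminus\{c_j\}$ acts on $\mathcal E$
through a group $\Gamma$ of isometries. It is generated by $T_0$ and
the monodromies $T_j$ of simple loops around the $c_j$. At $c_j$ two
disjoint spheres $\delta_j$ and $\iota\delta_j$ vanish. Let
$e_j\in\mathcal E$ be the class of $\delta_j+\epsilon\,\iota\delta_j$.
The Picard--Lefschetz formula \citep[Section~6]{Lamotke1981} becomes
\begin{equation}\label{eq:PL}
T_j\gamma=\gamma\pm\tfrac12\langle\gamma,e_j\rangle e_j ,
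\end{equation}
with a sign depending only on $d$. This is a symplectic transvection
for odd $d$ and an orthogonal reflection for even $d$.

We use two results of Deligne.
\begin{enumerate}
\item[(D1)] For a non-constant morphism from a smooth projective
variety to $\PP^1$, monodromy acts semisimply on the cohomology of a
smooth fibre, and every invariant class is the restriction of a class
on the total space \citep[4.1.1 and 4.2.6]{Deligne1971}.
\item[(D2)] Let $G$ be a complex algebraic group of isometries of a
nondegenerate alternating (respectively symmetric) form, and let
$\mathcal O$ be a $G$-orbit spanning the space. Suppose $G$ is the
smallest algebraic group containing the transvections
$v\mapsto v+\langle v,e\rangle e$ (respectively the reflections in $e$)
for $e\in\mathcal O$. Then $G$ is the symplectic group (respectively is
finite or the orthogonal group) \citep[Section~4.4]{Deligne1980}.
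\end{enumerate}

\begin{theorem}[Full monodromy]\label{thm:mono}
For a regular design, the $e_j$ are non-zero and lie, up to sign, in
one $\Gamma$-orbit. The Zariski closure of $\Gamma$ is
$\mathrm{Sp}(R_d,\C)$ for odd $d$ and $\mathrm O(R_d,\C)$ for even $d$.
\end{theorem}

\begin{proof}
\emph{Spanning.} Choose a smooth projective variety $\tilde Q$
containing $Q$ as a dense open set, on which $F$ extends to a morphism
to $\PP^1$. Let $\tilde Y\supset Y$ be a general fibre. By
Proposition~\ref{prop:R}, the map $H^r_c(Y)\to H^r(Y)$ embeds
$\mathcal E$ in $H^r(Y)$, and it factors through $H^r(\tilde Y)$. By
(D1), an invariant vector of $\mathcal E$ lifts to an invariant class
on $\tilde Y$, and hence to a class on $\tilde Q$. Restriction from
$\tilde Q$ to $Y$ factors through $H^r(Q)$, which is zero because
$0<r<d-1$. So $\mathcal E$ has no non-zero invariant vector.

The orthogonal complement of $\bigcup_j\Gamma e_j$ is $\Gamma$-stable.
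By \eqref{eq:PL}, the $T_j$ with $j\ge1$ act trivially on it. If it
were non-zero, the unipotent map $T_0$ would fix a non-zero vector in
it, which would then be invariant. Hence $\bigcup_j\Gamma e_j$ spans
$\mathcal E$.

\emph{Conjugacy.} Let $\Sigma\subset Q\times\Theta$ be the set where
$dF_\theta(u)=0$ and $F_\theta(u)\ne0$. For fixed $u$, the affine map
\[
\theta\mapsto(\alpha,\phi,\beta,\psi)
=(A_\theta,dA_\theta,B_\theta,dB_\theta)(u)\in(\C\times T_u^*Q)^2
\]
is onto, since $V=\C u\oplus T_uQ$. The conditions defining $\Sigma$
are $\alpha^2+\beta^2\ne0$ and $\alpha\phi+\beta\psi=0$. They describe
a vector bundle over a connected base, of codimension $d-1$. Thus
$\Sigma$ is irreducible, of dimension $\dim\Theta$. By
Lemma~\ref{lem:infinity}, its closure in $Q\times\Theta$ is proper over
$\Theta$. It is also affine, and hence finite over $\Theta$. Its image
under $(u,\theta)\mapsto(F_\theta(u),\theta)$ is therefore the zero set
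of an irreducible polynomial $\Delta(x,\theta)$ that is monic in $x$.

For small $\theta$ there are no points of $\Sigma$ near infinity, by
Lemma~\ref{lem:infinity}. There are none near $Y_0$, because by (R2)
$F_\theta$ is locally a coordinate or a product of two coordinates
there. The stationary points in (R3) persist. It follows that $\Delta$
has degree $N_d$ in $x$, and that $\Delta(x,0)$ has the simple roots
$c_j$.

By Lemma~\ref{lem:infinity}, the action on $\mathcal E$ factors through
the fundamental group of
$\mathcal B=\{x\Delta\ne0\}\subset\C\times\Theta$. We claim that this
group is generated by loops in the slice $\theta=0$. Over the Zariski
open set of $\theta$ where $x\Delta$ has distinct roots, $\mathcal B$
is a fibre bundle, and the fundamental group of this bundle maps onto
$\pi_1(\mathcal B)$. The bundle has the section
$x=1+\max\{|\zeta|:\Delta(\zeta,\theta)=0\}$, so its fundamental group
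is generated by loops in the fibre and loops in the section. The
section extends continuously over the contractible space $\Theta$, so
the latter loops are trivial in $\mathcal B$. This proves the claim.

Simple loops around an irreducible hypersurface are conjugate. Hence
the $T_j$, $j\ge1$, are conjugate in $\Gamma$. By \eqref{eq:PL} and
nondegeneracy, $e_j\in\pm\Gamma e_1$. In particular $\Gamma e_1$ spans
$\mathcal E$, and no $e_j$ is zero.

\emph{The group.} A non-zero $\Gamma$-stable subspace pairs
non-trivially with some vector of $\Gamma e_1$. By \eqref{eq:PL} it
contains that vector, and so equals $\mathcal E$. The Zariski closure
$G$ of $\Gamma$ thus acts irreducibly and is reductive. Let $G'$ be the
smallest algebraic subgroup containing all $G$-conjugates of $T_1$. The
quotient $G/G'$ is reductive. It is also unipotent, being generated as
an algebraic group by $T_0$. Hence $G=G'$, and (D2) applies to the
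orbit of a suitable multiple of $e_1$.

It remains to exclude a finite group when $d$ is even. In that case the
unipotent element $T_0$ would be the identity. The span of
$e_1,\dots,e_{N_d}$ would then be $\Gamma$-stable, forcing
$R_d\le N_d$. But
$R_d-N_d=\frac14(5\cdot3^d+15)-2^{d+2}>0$ for even $d\ge4$.
\end{proof}

\section{Lower bounds for the law of $\JB$}\label{sec:bounds}

\subsection{Differential equations}

The stationary values of $F$ on $\Omega$ cut the support of $f$ into
finitely many open intervals, which we call \emph{pieces}. On each
piece $f$ is positive and analytic. Recall that
$m=\lfloor(d-3)/6\rfloor$, and call a piece \emph{exceptional} if
$f^{(m)}$ vanishes identically on it.

\begin{theorem}\label{thm:ode}
Let the design be regular.
\begin{enumerate}
\item[(i)] There is a Fuchsian operator $L$ over $\C(x)$, of order
$R_d$, with $Lf^{(m)}=0$ on every piece. Its differential Galois group
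is $\mathrm{Sp}(R_d,\C)$ for odd $d$ and $\mathrm O(R_d,\C)$ for even
$d$.
\item[(ii)] The last piece is not exceptional, and no two adjacent
pieces are both exceptional. If $d\le8$, no piece is exceptional.
\item[(iii)] A non-zero linear differential operator with polynomial
coefficients that annihilates $f$ on a subinterval of a non-exceptional
piece has order at least $R_d$.
\end{enumerate}
Hence the least order of an equation valid on all pieces lies in
$[R_d,R_d+m]$, and equals $R_d$ if $d\le8$.
\end{theorem}

\begin{proof}
Let $\omega=du/dp_2$ be the invariant volume form on $Q$, so that
$\iota^*\omega=\epsilon\omega$. For $\gamma\in H_r(Y_x)^\epsilon$ put
$I_\gamma(x)=\int_\gamma\omega/dF$. On a piece, $f$ is a constant
multiple of $I_\gamma$, where $\gamma$ is the real level set oriented
by $\omega/dF$. This cycle lies in the $\epsilon$-eigenspace because
$\iota^*(\omega/dF)=\epsilon\,\omega/dF$.

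(i) Let $\tau\gamma\in H_{r+1}(Q\setminus Y_x)$ be the Leray tube over
$\gamma$. The residue formula gives
\begin{equation}\label{eq:tube}
I_\gamma^{(m)}(x)=\frac{m!}{2\pi i}\int_{\tau\gamma}
\frac{\omega}{(F-x)^{m+1}} .
\end{equation}
On $\bar Q$, the form $\omega$ has a pole of order $d-1$ along $z=0$.
The map $W\to\bar Q$ is locally $(z,y)\mapsto(z,b)=(z,yz)$, so on $W$
the pole has order $d-2$. Since $6(m+1)\ge d-2$, \eqref{eq:FW} shows
that the integrand of \eqref{eq:tube} is holomorphic on
$W\setminus\bar Y_x$.

Under Poincar\'e duality, $\tau$ is the connecting map
$H^r_c(Y_x)\to H^{r+1}_c(Q\setminus Y_x)$. By naturality, its composite
with the map to
$H^{r+1}_c(W\setminus\bar Y_x)\cong H_{r+1}(W\setminus\bar Y_x)$
factors through $H^r(\bar Y_x)$. So $I_\gamma^{(m)}$ depends only on
the image of $\gamma$ in $\mathcal E$. We obtain a linear map $\Pi$
from $\mathcal E$ to analytic germs, which turns the action of $\Gamma$
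into analytic continuation.

By the Morse lemma, the period over $\delta_j+\epsilon\,\iota\delta_j$
is $(x-c_j)^{(d-3)/2}$ times a holomorphic function that is non-zero at
$c_j$. As $m\le(d-3)/2$, we get $\Pi e_j\ne0$. Since $\mathcal E$ is
irreducible, $\Pi$ is injective. Periods of algebraic forms have
moderate growth \citep{Deligne1970}, so the monic Wronskian operator
$L$ with solution space $\Pi\mathcal E$ has rational coefficients and
is Fuchsian. The Galois group of a Fuchsian operator is the Zariski
closure of its monodromy group \citep[Chapter~5]{vdPS2003}. Now apply
Theorem~\ref{thm:mono}.

(ii) If $d\le8$, then $m=0$ and the claim follows from $f>0$. In
general, the maximum of $F$ on $\Omega$ is some $c_j$. By (R3) it is
attained at a single antipodal pair, so the real level set just below
it represents $\pm e_j$ for a suitable path. Thus the last piece is not
exceptional.

At the common endpoint $c$ of two pieces there is likewise one
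antipodal pair of nondegenerate stationary points, and the two
contribute equally. The density is not smooth at $c$: its leading
singular term has exponent $(d-3)/2$, and may be one-sided or carry a
logarithm \citep{Mulholland1970}. For $m\ge1$ it is nevertheless
$C^{m-1}$ at $c$. If it were a polynomial of degree below $m$ on both
sides, the two polynomials would coincide, a contradiction.

(iii) Such an operator annihilates every analytic continuation of $f$
from the piece. The $m$th derivatives of these continuations span a
non-zero $\Gamma$-stable subspace of $\Pi\mathcal E$, hence all of it.
\end{proof}

\subsection{Closed forms}

Large order alone does not exclude a closed form, since products and
compositions of simple functions can satisfy only long equations. In
the spirit of \citet{Singer1985}, for an integer $\rho\ge1$ call a
function \emph{$\rho$-solvable} if, on some disc, it belongs to the top
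of a tower $\C(x)=\mathcal K_0\subset\dots\subset\mathcal K_l$ of
differential fields of meromorphic functions in which each step adjoins
one of the following:
\begin{itemize}
\item an algebraic element;
\item an antiderivative;
\item solutions of a homogeneous linear equation of order at most
$\rho$ over the preceding field.
\end{itemize}
Any finite formula built from elementary functions, elliptic integrals,
Bessel functions and ${}_2F_1$ is $2$-solvable. Admitting
${}_{j+1}F_j$ and the Lauricella function $F_D^{(j)}$, for $j\ge1$,
gives $(j+1)$-solvable functions.

\begin{theorem}\label{thm:closed}
For a regular design, on any non-exceptional piece, the density of
$\JB$ is $\rho$-solvable if and only if $\rho\ge R_d$. The same holds
for its distribution function.
\end{theorem}

\begin{proof}
The class is closed under differentiation and integration, so it
suffices to treat $f^{(m)}$. This function is $R_d$-solvable by
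Theorem~\ref{thm:ode}(i).

Conversely, let $f^{(m)}\in\mathcal K_l$. Pass to a smaller disc and
adjoin all conjugates or all solutions at each step. Every
$\mathcal K_j/\mathcal K_{j-1}$ is then a Picard--Vessiot extension
whose group is finite, additive, or a subgroup of
$\mathrm{GL}(\rho,\C)$. Let $G_j$ be the Galois group of $L$ over
$\mathcal K_j$. By the Galois correspondence
\citep[Chapter~1]{vdPS2003}, $G_j$ is normal in $G_{j-1}$, and
$G_{j-1}/G_j$ is a quotient of the group of
$\mathcal K_j/\mathcal K_{j-1}$.

The Lie algebra $\mathfrak g$ of $G_0$ is $\mathfrak{sp}(R_d)$ or
$\mathfrak{so}(R_d)$, with $R_d\ge40$. It is simple, so each $G_j$ has
Lie algebra $\mathfrak g$ or $0$. The group $G_l$ fixes the non-zero
solution $f^{(m)}$, so its Lie algebra is $0$. At the step where the
drop occurs, $\mathfrak g$ is a quotient of a subalgebra of
$\mathfrak{gl}(\rho)$. By Levi's theorem it embeds in
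$\mathfrak{gl}(\rho)$. Its smallest non-trivial representation has
dimension $R_d$, so $\rho\ge R_d$.
\end{proof}

\subsection{Moment recurrences}

Put $\mu_t=\E(\JB^t)$. A \emph{recurrence of order at most $\nu$} is an
identity
\begin{equation}\label{eq:rec}
\sum_{j=0}^{\nu}P_j(t)\,\mu_{t+j}=0
\end{equation}
for all large integers $t$, with polynomials $P_j$ not all zero.
Multiplying by a further polynomial makes it valid for all $t\ge0$.

\begin{theorem}\label{thm:rec}
Every design admits a recurrence of order at most $N_d$. A regular
design admits none of smaller order.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let the design be regular and assume
\eqref{eq:rec}. The Stieltjes transform
$g(x)=\int f(v)(x-v)^{-1}dv$ equals $\sum_t\mu_tx^{-t-1}$ for large
$|x|$. The operator $\vartheta=-\partial_x\circ x$ multiplies
$x^{-t-1}$ by $t$. So $\Lambda=\sum_jP_j(\vartheta)\circ x^j$ maps $g$
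to a Laurent polynomial. Taking the jump of $g$ across the last piece
gives $\Lambda f=0$ there.

The leading coefficient of $\Lambda$ is a power of $x$ times a non-zero
polynomial of degree at most $\nu$. Each $T_j$ with $j\ge1$ acts
non-trivially on $\Pi\mathcal E$, which is spanned by the continuations
of $f^{(m)}$ from the last piece. So every $c_j$ is a singular point of
$\Lambda$, and $\nu\ge N_d$.

\emph{Upper bound for regular designs.} Fix $t\in\C$ transcendental
over the field generated by the entries of $X$. On
$(Q\setminus Y_0)/\iota$ take the rank-one local system defined by
$F^t$, twisted by the character $\epsilon$ of the double cover. By
Lemma~\ref{lem:infinity} and (R3), this space is obtained up to
homotopy from the preimage of a small circle about $0$ by attaching
$N_d$ cells of dimension $d-1$. The preimage of the circle has no
twisted cohomology, by the Wang sequence, because $T_0$ is unipotent
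and $e^{2\pi it}\ne1$. The twisted cohomology in degree $d-1$ thus has
dimension $N_d$.

The connection $\nabla_t=d+t\,dF/F\wedge{}$ is regular, so this
cohomology is computed by algebraic forms in the $\epsilon$-eigenspace
\citep[II.6.2]{Deligne1970}. There is therefore a non-trivial relation
\[
\sum_{j=0}^{N_d}P_j\,F^j\omega=\nabla_t\eta,
\]
with $\eta$ algebraic on $Q\setminus Y_0$. This is a finite linear
system in the $P_j$ and the coefficients of $\eta$. By transcendence we
may take them to be polynomials in $t$, and the relation to hold
identically in $t$. For large integers $t$ the form $F^t\eta$ has no
poles. Multiply the relation by $F^t$ and integrate over $\Omega$.
Stokes' theorem gives \eqref{eq:rec}.

\emph{All designs.} Some bound $\kappa$ on the degrees of the $P_j$
serves for a set of designs of positive measure. A recurrence with this
bound exists exactly when all maximal minors of the matrix
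$(t^i\mu_{t+j})$ vanish; its rows are indexed by $t\ge0$ and its
columns by $i\le\kappa$, $j\le N_d$. Each $\mu_t$ is a polynomial in
the entries of $I-X(X'X)^{-1}X'$, because $U$ is independent of the
length of the Gaussian residual vector. The minors are thus rational
functions of $X$ vanishing on a set of positive measure, and so vanish
identically.
\end{proof}

\begin{table}[tbp]
\centering
\caption{Exact orders for almost every simple regression with $n$
observations ($d=n-2$). $N_d$ is the order of the shortest moment
recurrence and $R_d$ is the threshold of Theorem~\ref{thm:closed}. For
$n\le10$, $R_d$ is also the least order of a differential equation on
each piece.}
\label{tab:orders}
\medskip
\small
\begin{tabular}{lrrrrrrr}
\toprule
$n$&5&6&7&8&9&10&20\\
\midrule
$N_d$&37&140&481&1\,568&4\,957&15\,380&967\,502\,648\\
$R_d$&40&181&560&2\,227&5\,880&22\,561&1\,450\,729\,687\\
\bottomrule
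\end{tabular}
\end{table}

\subsection{The joint density for $d=4$}

Write $h_X(s,k)$ for the density of $(S,K)$, taken to be continuous at
regular values. For $d=4$ and $X=\mathbf 1$, the elliptic formula of
\citet{Lawford2026} makes it $2$-solvable in $k$.

\begin{theorem}\label{thm:joint}
Let $d=4$, $n\ge6$ and $s\ne0$. For almost every design under which $S$
attains the value $s$, the following holds for $k$ just below the
maximum of $K$ on $\{S=s\}$. The function $k\mapsto h_X(s,k)$ is a
period of a holomorphic differential on a curve of genus $49$, and it
is $\rho$-solvable if and only if $\rho\ge98$.
\end{theorem}

\begin{proof}
Let $M=Q\cap\{\sqrt n\,p_3=s\}$ and regard $K=np_4$ as a function on
$M$. For the subspace $H$, Lemma~\ref{lem:three} shows that $M$ has
finitely many singular points and $K$ finitely many stationary points.
It also shows that $dp_2,dp_3$ are dependent on only finitely many
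lines of $\{p_2=p_3=0\}$. Apply Bertini's theorem and
Lemma~\ref{lem:slice} inductively, as in
Proposition~\ref{prop:regular}. For almost every design, (R1) holds,
the closure $\bar M\subset\PP^4$ is a smooth surface transversal to
infinity, and the stationary points of $K$ on $M$ are nondegenerate.
Their values are distinct, since $M$ contains no antipodal pair.

The closures of the level curves of $K$ are complete intersections of
degrees $(2,3,4)$, smooth at their common points $Z_2$ at infinity. By
adjunction a smooth one has canonical bundle $\mathcal O(4)$, of degree
$96$. So its genus is $49$, and the form $du/(dp_2\,dp_3\,dp_4)$ is
holomorphic on it.

Monodromy on the first cohomology of the curve is generated by
Picard--Lefschetz transvections. By (D1) there is no non-zero invariant
class, because $H^1$ vanishes for $\bar M$ and its blow-ups. Hence the
vanishing cycles span.

To see that they are conjugate, deform $K$ to $K+\ell$, with
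$\ell\in V^*$. Near infinity this function has the local form $z^{-4}$
or $bz^{-4}$, and so has no stationary point there. The pairs
$(u,\ell)$ with $u$ stationary form an affine bundle over the connected
surface $M$. They are therefore an irreducible variety of dimension
four, finite over $V^*$. The conjugacy step of Theorem~\ref{thm:mono}
now applies, with $\Delta$ in place of $x\Delta$. By (D2), the
monodromy group is Zariski dense in $\mathrm{Sp}(98,\C)$.

Just below the maximum of $K$ on $M\cap\R^n$, the real level set is one
vanishing cycle. The density $h_X(s,k)$ is a constant multiple of the
period of the form above over this cycle, and it is not zero. By
irreducibility its continuations span a space of dimension $98$, the
solution space of a Fuchsian operator with Galois group
$\mathrm{Sp}(98,\C)$. The proof of Theorem~\ref{thm:closed} gives the
result.
\end{proof}

\section{Discussion and open problems}\label{sec:open}

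If the non-constant regressors are drawn from a distribution with a
joint density, the design is regular with probability one. The orders
$N_d$ and $R_d$ then depend only on the residual degrees of freedom, so
one regressor is as harmful as many. Guessing a recurrence for a simple
regression on twenty observations would require more than
$9\times10^8$ exact moments.

The bounds concern exact linear equations and finite closed forms. They
do not restrict multiple-integral representations, infinite series or
numerical approximation, and they leave the Monte Carlo tests of
\citet{Dufour1998} untouched. Two questions remain.

\begin{openproblem}[Structured designs]
Proposition~\ref{prop:regular} does not decide whether a prescribed
design is regular. Linear trends and factorial layouts have symmetries
that can violate (R3), and Remark~\ref{rem:one} shows how strongly
symmetry can reduce the number of stationary values. For a fixed number
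of regressors, can designs with pairwise distinct rows have moment
recurrences of subexponential order in $n$?
\end{openproblem}

\begin{openproblem}[Polynomial pieces]
For $d\ge9$, Theorem~\ref{thm:ode} determines the least order only to
within $\lfloor(d-3)/6\rfloor$, and it does not exclude exceptional
pieces. Both gaps come from cycles at infinity, whose periods are
polynomials by \eqref{eq:tube}. Find the exact order, and decide
whether the density of a regular design can be a polynomial on a piece.
\end{openproblem}

\appendix
\section{Euler characteristics}\label{app:euler}

Write $[w^d]$ for the coefficient of $w^d$. By the Chern class formula,
a smooth complete intersection of degrees $\nu_1,\dots,\nu_l$ in
$\PP^d$ has Euler characteristic
$[w^d]\,(1+w)^{d+1}\prod_j\nu_jw/(1+\nu_jw)$. Removing a transversal
hyperplane section leaves
\[
[w^d]\,(1+w)^d\prod_j\frac{\nu_jw}{1+\nu_jw}
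=[v^d]\,\frac1{1-v}\prod_j\frac{\nu_jv}{1+(\nu_j-1)v},
\]
by the substitution $w=v/(1-v)$ in the residue. For degrees $(2,4)$ and
$(2,3,4)$, the functions on the right are
\[
\frac1{1-v}-\frac2{1+v}+\frac1{1+3v},\qquad
\frac1{1-v}-\frac6{1+v}+\frac8{1+2v}-\frac3{1+3v}.
\]
This proves \eqref{eq:chi}. By (R1), the same formulae apply to the
subvarieties $\{p_2=0,\ p_4=1\}$ and $\{p_2=p_4=0,\ p_3=1\}$ of $V$.
These are unramified covers of $Q_\infty\setminus Z_1$ and
$Z_1\setminus Z_2$, of degrees four and three, which proves
\eqref{eq:cover}.

\end{document}
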